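\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The twin peaks at every polynomial width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
Demyanenko, Feinauer, Malatesta and Saglietti used the replica method to compute the Boolean mean dimension (BMD) of a random feature model whose width is proportional to the input size $D$. They observed that it peaks together with the test error. We prove a stronger form of their result, which gives the whole distribution of interaction orders and holds for any non-affine Lipschitz activation at any polynomial width. First, we determine the high-order Fourier spectrum for all output weights at once. This proves their formula, extended to activations that are not odd, for every training procedure and all widths $o(D^2/\log D)$. That range is optimal up to the logarithm. Second, for ridge regression on binary inputs with a general teacher, we compute the limit of every Fourier level when the width and the sample size are comparable. Finally, for a class of activations that includes $\tanh$ and ReLU, we prove that the BMD has its global peak at the interpolation threshold. The height of the peak is explicit and does not depend on the teacher or on the label noise.
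\end{abstract}

\section{Introduction}

The test error of a weakly regularized model often spikes when the model becomes just large enough to fit its training set \cite{belkin,MM}. This double descent curve describes how well the learned function predicts, but it says little about the function itself. A natural thing to measure is how many input variables interact in it. The Boolean mean dimension (BMD) is the average order of these interactions under uniform binary inputs, and it can be estimated without any data.

Demyanenko, Feinauer, Malatesta and Saglietti \cite{DFMS} studied the BMD of the random feature model (RFM) with a linear teacher, when the width $N$ and the sample size $P$ are proportional to the input size $D$. For an odd activation, their main result is
\begin{equation}\label{eq:source}
M=1+(\bar\kappa_2-\kappa_2)\,\frac{q}{Q},
\end{equation}
where $q$ and $Q$ are overlaps of the trained weights and the $\kappa$'s are Gaussian moments of the activation, all recalled below. The derivation uses a Gaussian equivalence substitution and replicas. By solving the saddle point equations numerically, they found a BMD peak at the interpolation threshold. They proposed polynomial teachers as a direction for further work.

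In this paper we prove \eqref{eq:source} and go beyond it in three ways. Theorem~\ref{thm:uniform} describes the high-order Fourier spectrum of the RFM at any polynomial width, simultaneously for all weights, and hence for any loss or algorithm. Theorem~\ref{thm:trained} gives the exact limit of every Fourier level after ridge regression, for $N\asymp P$ of any polynomial size and for a general teacher. Theorem~\ref{thm:peak} proves that the global peak of the BMD is at $N=P$, and gives its height. We also locate the secondary peak reported in \cite{DFMS}.

\section{Related works}

\subsection{Random Features and Double Descent}

In the proportional regime, the test error of the RFM \cite{RR} is known from \cite{MM,gerace,HL}. Polynomial scalings were treated in \cite{GMMM,MMM} away from the interpolation threshold. Hu, Lu and Misiakiewicz \cite{HLM} covered all polynomial scalings for spherical data and targets with randomized high-frequency coefficients, and \cite{AFP} gives a replica theory for polynomial teachers. Defilippis, Loureiro and Misiakiewicz \cite{DLM} proved a general formula for the test error under a strong concentration hypothesis, and left the hypercube to future work.

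These works compute errors and norms, whereas we need each Fourier level of the predictor and a bound on the degree-weighted tail. Our expression for the test error is the one that \cite{DLM} predicts, and like that paper we average separately over data and features. The idea that high-degree Gram matrices are close to multiples of the identity comes from \cite{GMMM,MMM}.

\subsection{Mean Dimension and Sensitivity}

The mean dimension comes from the analysis of variance \cite{LO}. On the hypercube it is the total influence divided by the variance \cite{OD}. Hoyt and Owen \cite{HO} studied it for a single ridge function, and Abbe et al.\ \cite{abbe} used Fourier degree profiles to show that very wide RFMs prefer low-degree interpolators.

The continuous analogue of the total influence is the Dirichlet energy. For the RFM with $N\asymp D$, it was computed with infinite data in \cite{DB}, and its singularity at $N=P$ was found in \cite{dohmatob}. Such a singularity does not determine the BMD, because the variance diverges at the same point. To our knowledge, neither the BMD peak nor the Fourier spectrum of the trained model in this regime has been established before.

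\section{Mean Dimension}

Let $\cH$ be the space of real functions on $\{-1,1\}^D$, with $\langle h,h'\rangle=\E_x[h(x)h'(x)]$ for uniform $x$. The monomials $\chi_S(x)=\prod_{j\in S}x_j$ form an orthonormal basis. Let $\Pi_k$ be the projection on those of degree $k$, and put $W_k(h)=\|\Pi_kh\|^2$. The \emph{dimension distribution} and the \emph{BMD} of a non-constant $h$ are
\[
c_k(h)=\frac{W_k(h)}{\sum_{j\ge1}W_j(h)}\quad(k\ge1),\qquad M(h)=\sum_{k\ge1}k\,c_k(h).
\]
Let $\mathcal D_jh$ be half the difference between the values of $h$ at $x_j=1$ and at $x_j=-1$. The total influence is $\Inf(h)=\sum_j\|\mathcal D_jh\|^2=\sum_kkW_k(h)$, so that $M=\Inf/\Var$.

\section{Analytical results}

Limits are taken as $D\to\infty$, and ``w.h.p.'' means with probability tending to one. All proofs are in the Supplemental Material.

\subsection{Model definition}

Let $F\in\mathbb R^{D\times N}$ have i.i.d.\ standard normal entries, and let $f_1,\dots,f_N$ be the columns of $F/\sqrt D$. The RFM is
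\[
\hat y(w;x)=\frac1{\sqrt N}\sum_{i=1}^Nw_i\phi_i(x),\qquad \phi_i(x)=\sigma(f_i\cdot x).
\]
We write $W_k(w)$ and $M(w)$ for the Fourier weights and the BMD of $\hat y(w;\cdot)$.

Throughout, $\sigma$ is fixed, $L$-Lipschitz and not affine. Let $\mu_k$ be its coefficients in the orthonormal Hermite basis $(H_k)$. With $Z$ standard normal, the constants of \cite{DFMS} are $\kappa_0=\mu_0$, $\kappa_1=\mu_1$, $\kappa_2=\E\sigma(Z)^2=\sum\mu_k^2$ and $\bar\kappa_2=\E\sigma'(Z)^2=\sum k\mu_k^2$. We also set
\[
v_\ell=\sum_{k>\ell}\mu_k^2,\qquad \zeta_\ell=\sum_{k>\ell}(k-\ell)\mu_k^2 .
\]
Both are positive, since $\sigma$ is not a polynomial. In particular $v_1=\kappa_2-\kappa_1^2-\kappa_0^2=:\kappa_\star^2$ and $\zeta_1=\bar\kappa_2-\kappa_2+\kappa_0^2$. With $\Omega=F^\top F/D$, the overlaps are
\[
q(w)=\frac{\|w\|^2}N,\qquad p(w)=\frac{w^\top\Omega w}N,\qquad Q(w)=\kappa_\star^2q(w)+\kappa_1^2p(w).
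\]

\subsection{The BMD for arbitrary weights}

Above a degree set by the width, the weights affect the spectrum only through their norm.

\begin{theorem}\label{thm:uniform}
Fix $\ell\ge1$ and let $N\log D=o(D^{\ell+1})$. There is a deterministic $\epsilon_D\to0$ such that w.h.p., for all $w\in\mathbb R^N$,
\begin{equation}\label{eq:uniform}
\sum_{k>\ell}k\,\big|W_k(w)-\mu_k^2\,q(w)\big|\le\epsilon_D\,q(w).
\end{equation}
On this event, uniformly in $w\neq0$,
\begin{equation}\label{eq:Mgeneral}
M(w)=\frac{\sum_{k=1}^\ell kW_k(w)+(\ell v_\ell+\zeta_\ell)\,q(w)}{\sum_{k=1}^\ell W_k(w)+v_\ell\,q(w)}+O(\epsilon_D).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:source}
(a) If $N\log D=o(D^2)$, then in probability
\[
\sup_{w\ne0}\Big|M(w)-1-(\bar\kappa_2-\kappa_2+\kappa_0^2)\frac{q(w)}{Q(w)}\Big|\to0 .
\]
(b) If $N>\sum_{k=1}^\ell\binom Dk$ and $N\log D=o(D^{\ell+1})$, then $\sup_{w\neq0}M(w)\to\ell+\zeta_\ell/v_\ell$ in probability.
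\end{corollary}

For odd $\sigma$, part (a) is \eqref{eq:source}. Since it is uniform in $w$, it holds for any training data and any loss, including the cross-entropy. Its range is optimal up to the logarithm. Indeed, the formula never exceeds $1+\zeta_1/v_1$, which is smaller than $2+\zeta_2/v_2$ when $\mu_2\ne0$. By part (b), the uniform statement then fails at $N=D^2$.

Part (a) also corrects the expression given in \cite{DFMS} for activations that are not odd. The numerator there contains $2\mu_2^2N^{-1}\sum_{ij}\Omega_{ij}^2w_iw_j$, where the correct term is $2\mu_2^2q(w)$. For $w=(1,\dots,1)$ and $N\asymp D$, these differ by $2\mu_2^2N/D+o(1)$.

\subsection{Analytical determination of the spectrum after training}

We now fix $\lambda>0$ and train with the square loss:
\[
w_\star=\argmin_w\ \frac12\sum_{\mu=1}^P\big(y^\mu-\hat y(w;x^\mu)\big)^2+\frac\lambda2\|w\|^2 .
\]
Let $\xi_k=\E\langle\phi_1,\chi_S\rangle^2$ for $|S|=k$. We make two assumptions.
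\begin{itemize}
\item[(A1)] For a fixed integer $\ell\ge1$, we have $N/P\to\gamma\in(0,\infty)$, $\binom D\ell/P\to\beta\in[0,\infty)$ and $P=o(D^{\ell+1})$. Also $P\xi_k\to t_k\in[0,\infty]$ for $0\le k\le\ell$.
\item[(A2)] The samples are i.i.d.\ copies of a pair $(x,y)$ and are independent of $F$. Here $x$ is uniform on $\{-1,1\}^D$ and $\E y^4=O(1)$. The teacher $g(x)=\E[y|x]$ satisfies $W_k(g)\to g_k$ for $0\le k\le\ell$. Moreover $\E y^2\to Y$ and $\Delta:=Y-\sum_{k\le\ell}g_k>0$.
\end{itemize}
Every sequence with $N\asymp P$ and $D\lesssim P\le D^{O(1)}$ satisfies (A1) along a subsequence. The condition $\Delta>0$ says that the labels contain noise or components of degree above $\ell$. The setting of \cite{DFMS} is $\ell=1$ and $\beta=\lim D/P$. For their teacher $y=\operatorname{sign}(w^T\cdot x)$, with $\|w^T\|_\infty=o(\|w^T\|)$, the central limit theorem gives $Y=1$, $g_0=0$ and $g_1=2/\pi$.

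Put $g_k=t_k=0$ for $k>\ell$. For $r>0$ define
\[
\theta_k(r)=\frac{rt_k}{1+rt_k},\qquad
d_k(r)=\begin{cases}0&k<\ell,\\ \beta\theta_\ell(r)&k=\ell,\\ r\mu_k^2&k>\ell,\end{cases}
\qquad d(r)=\sum_kd_k(r)=\beta\theta_\ell(r)+rv_\ell,
\]
with $\theta_k=1$ if $t_k=\infty$. One may read $\theta_k$ as the fraction of level $k$ of the teacher that is learned, and $d_k$ as the degrees of freedom per sample spent on that level. By monotonicity, there is a unique $r>0$ with
\begin{equation}\label{eq:r}
\lambda r=(1-d)(1-d/\gamma),\qquad d=d(r)<\min(1,\gamma).
\end{equation}
At this value of $r$, set
\[
b=\beta\theta_\ell^2,\qquad e=d-b,\qquad B_0=\Delta+\sum_kg_k(1-\theta_k)^2,\qquad B_1=\sum_kg_k\theta_k(1-\theta_k).
\]
Since $0<e<\min(1,\gamma)-b$, the following system has a unique solution, and this solution is positive:
\begin{equation}\label{eq:EF}
\begin{pmatrix}1-b&-e\\-e&\gamma-b\end{pmatrix}\begin{pmatrix}\cE\\ \cF\end{pmatrix}=\begin{pmatrix}B_0\\B_1\end{pmatrix}.
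\end{equation}

\begin{theorem}\label{thm:trained}
Assume (A1) and (A2), and let
\begin{equation}\label{eq:Wk}
\cW_k=g_k\theta_k^2+d_k\big[\theta_k\,\cE+(1-\theta_k)\,\cF\big].
\end{equation}
Then, in probability,
\[
\sum_{k\ge0}(1+k)\,|W_k(w_\star)-\cW_k|\to0,\qquad
M(w_\star)\to M(\gamma,\lambda):=\frac{\sum_{k\ge1}k\,\cW_k}{\sum_{k\ge1}\cW_k}.
\]
Moreover $q(w_\star)\to r\cF$, and the test error $\E_{x,y}(y-\hat y(w_\star;x))^2$ tends to $\cE$.
\end{theorem}

\subsection{Position and height of the peaks}

We add one more assumption.
\begin{itemize}
\item[(A3)] For every $k\ge0$, $\mu_k=0$ implies $\mu_{k+2}=0$. Also $g_k\mu_k\ne0$ for some $1\le k\le\ell$.
\end{itemize}
The second condition says that the model has something to learn. The first holds for ReLU, whose only vanishing coefficients are the odd ones with $k\ge3$. It also holds for $\tanh$. In that case the even coefficients vanish, and $\mu_{2j+1}$ is a nonzero multiple of the integral of $\omega^{2j}e^{-\omega^2/2}$ against the Fourier transform of $\tanh'$, which is positive.

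\begin{theorem}\label{thm:peak}
Assume (A1)--(A3), and fix $\beta$ and the teacher. Let $r_\star$ solve $d(r_\star)=1$, and put
\[
M_\star=\ell+r_\star\zeta_\ell .
\]
\begin{itemize}
\item[(a)] $M(\gamma,\lambda)<M_\star$ for all $\gamma,\lambda>0$. For $\gamma\ne1$, the limit $M(\gamma,0^+)$ exists and is also smaller than $M_\star$.
\item[(b)] At $\gamma=1$, as $\lambda\to0$, the test error $\cE$ diverges, the dimension distribution tends to $(d_k(r_\star))_{k\ge1}$, and $M(1,0^+)=M_\star$.
\item[(c)] On $\gamma>1$, $M(\gamma,0^+)$ decreases strictly from $M_\star$ to a limit that is at most $\ell$. Its distance from this limit is of order $1/\gamma$.
\item[(d)] If $\beta=0$, the two peaks coincide for every $\lambda>0$. Both $M$ and $\cE$ increase strictly in $\gamma$ up to $\gamma=v_\ell/(v_\ell+\lambda)$, and decrease strictly afterwards.
\end{itemize}
\end{theorem}

The height $M_\star$ depends only on $\sigma$, $\ell$ and $\beta$. In the proportional regime, with $\alpha_T=\lim P/D$, it is given by
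\[
M_\star=1+(\bar\kappa_2-\kappa_2+\kappa_0^2)\,r_\star,\qquad \frac{\kappa_1^2r_\star}{1+\alpha_T\kappa_1^2r_\star}+\kappa_\star^2r_\star=1 .
\]
If $P\asymp D^\kappa$ with $\ell<\kappa<\ell+1$, then $M_\star=\ell+\zeta_\ell/v_\ell$. By Corollary~\ref{cor:source}(b), training at the threshold then produces the largest BMD that the network can express. For ReLU this value is $\pi/(\pi-2)\approx2.75$ when $\ell=1$, and $(\pi-2)/(\pi-3)\approx8.06$ when $\ell=2$.

For abundant data, \cite{DFMS} reports a second peak around $N=D$. Its exact position is as follows.

\begin{proposition}\label{prop:second}
Assume (A1)--(A3), with $g_k=0$ for $1\le k<\ell$. Put $\varepsilon=v_\ell/\mu_\ell^2$. Fix $\lambda>0$ and $\psi=\gamma/\beta=\lim N/\binom D\ell$, and let $\beta\to0$. Then
\[
M(\gamma,\lambda)\to\ell+\frac{\zeta_\ell}{\mu_\ell^2}\,\frac{1-\theta}{(1-\theta)^2+\varepsilon},\qquad\text{where }\theta\in(0,1)\text{ solves }\ \theta+\frac{\varepsilon\theta}{1-\theta}=\psi .
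\]
If $\varepsilon<1$, this curve has a single peak, at $\psi=1-\varepsilon$, of height $\ell+\zeta_\ell/(2|\mu_\ell|\sqrt{v_\ell})$. If $\varepsilon\ge1$, it is decreasing.
\end{proposition}

For $\ell=1$ the second peak is therefore at $N/D=1-\kappa_\star^2/\kappa_1^2$. This is close to $1$ for nearly linear activations, and equals $2/\pi$ for ReLU.

\section{Discussion}

The results explain why the two peaks occur together. A network of width well below $D^{\ell+1}$ cannot shape its spectrum above degree $\ell$, so any growth of its weights adds high-order interactions in proportions fixed by the activation. Near the interpolation threshold this growth overwhelms the learned signal. The test error diverges, while the BMD saturates at a value that no longer depends on the task.

Theorem~\ref{thm:uniform} and Corollary~\ref{cor:source} hold for every training procedure. The other results concern the square loss and binary training inputs, and the limit $\lambda\to0$ is taken after $D\to\infty$. We have not proved the location of the peak for the cross-entropy loss, nor treated the mean dimension under other input distributions.

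\newpage
\begin{center}{\LARGE\bf Supplemental Material}\end{center}
\appendix

\medskip\noindent
The letters $c,C$ denote positive constants independent of $D$. Besides the Efron--Stein, bounded differences, symmetrization and contraction inequalities \cite{BLM}, we use three standard facts.
\begin{itemize}
\item \emph{Gaussian concentration} \cite{BLM}. A $K$-Lipschitz function $X$ of a standard Gaussian vector satisfies $\Var X\le K^2$ and $\mathbb P(|X-\E X|>t)\le2e^{-t^2/(2K^2)}$.
\item \emph{Hypercontractivity} \cite{OD}. A polynomial $X$ of degree at most $J$ in independent uniform signs, or in independent Gaussians, satisfies $\E X^4\le9^J(\E X^2)^2$.
\item \emph{Rudelson's inequality}, in the form of \cite{tropp}. Independent random vectors $z_i\in\mathbb R^n$ satisfy
\begin{equation}\label{eq:rudelson}
\E\Big\|\sum_iz_iz_i^\top\Big\|\le2\Big\|\sum_i\E z_iz_i^\top\Big\|+C\log(2n)\,\E\max_i\|z_i\|^2 .
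\end{equation}
\end{itemize}

\section{Proof of Theorem~\ref{thm:uniform} and Corollary~\ref{cor:source}}

We begin with three lemmas, in which $N\le D^{O(1)}$. Put $\bar x=D^{-1}\sum_jx_j$ and $\pi_{jk}=\E_x[\bar x^{\,j}x_1\cdots x_k]$, with $\pi_{jk}=\xi_k=0$ for $k>D$.

\begin{lemma}\label{lem:spectrum}
For $h\in\cH$, the variable $\langle h,\phi_1\rangle$ is an orthogonal sum over $j\ge0$ of polynomials of degree at most $j$ in $f_1$, with second moments $\mu_j^2\sum_k\pi_{jk}W_k(h)$. Hence
\[
\xi_k=\sum_j\mu_j^2\pi_{jk},\qquad \E\langle h,\phi_1\rangle^2=\sum_k\xi_kW_k(h).
\]
We have $\pi_{jk}=0$ unless $j-k$ is even and nonnegative, and $0\le\pi_{jk}\le C_JD^{-J/2}$ for $j\ge J$. Finally, for fixed $J$ and $\ell$,
\[
\sum_k\Big|\binom Dk\xi_k-\mu_k^2\Big|\to0,\qquad \max_{k\ge J}\xi_k=O(D^{-J/2}),\qquad\max_{k>\ell}\xi_k=O(D^{-\ell-1}).
\]
\end{lemma}
\begin{proof}
For fixed $x,x'$ on the cube, $f_1\cdot x$ and $f_1\cdot x'$ are standard normal with correlation $x\cdot x'/D$. Therefore
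\[
\E\,H_j(f_1\cdot x)H_{j'}(f_1\cdot x')=\delta_{jj'}(x\cdot x'/D)^j=\delta_{jj'}\sum_S\pi_{j|S|}\chi_S(x)\chi_S(x'),
\]
which gives the decomposition. Expanding $\bar x^j$ shows that $\binom Dk\pi_{jk}$ is the probability that exactly $k$ indices occur an odd number of times among $j$ uniform draws from $\{1,\dots,D\}$. This gives the vanishing condition and $\binom Dj\pi_{jj}\to1$. The first limit follows by dominated convergence in $j$. For $j\ge J$ we have $\pi_{jk}\le\E|\bar x|^J\le C_JD^{-J/2}$, which also bounds $\xi_k$ for $k\ge J$. For the last estimate take $J=2\ell+2$, and use $\xi_k\le\kappa_2/\binom Dk$ when $\ell<k<J$.
\end{proof}

Since $\|\sigma(f\cdot x)-\sigma(f'\cdot x)\|_{\cH}\le L\|f-f'\|$, the feature $\phi_i\in\cH$ is an $L/\sqrt D$-Lipschitz function of the $i$-th column of $F$. Gaussian concentration for $\|\Pi_k\phi_i\|$ and Lemma~\ref{lem:spectrum} give, for each fixed $k$,
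\begin{equation}\label{eq:diag}
\max_i|W_k(\phi_i)-\mu_k^2|\to0\quad\text{in probability.}
\end{equation}
Define $G^{(k)}_{ij}=\langle\Pi_k\phi_i,\phi_j\rangle$, so that $W_k(w)=w^\top G^{(k)}w/N$. The next proof uses the decoupling argument of \cite{vershynin,MMM}.

\begin{lemma}\label{lem:gram}
If $k\ge1$ is fixed and $N\xi_k\log D\to0$, then $\|G^{(k)}-\mu_k^2I\|\to0$ in probability.
\end{lemma}
\begin{proof}
Let $u_i=\Pi_k\phi_i\,\mathbf 1\{\|f_i\|\le2\}$, so that $\|u_i\|\le B:=|\sigma(0)|+2L$. The Gram matrix $G$ of the $u_i$ equals $G^{(k)}$ w.h.p. By \eqref{eq:diag}, it suffices to bound its off-diagonal part $G^\circ$.

Given $u_i$, and for $j\ne i$, the variable $\langle u_i,\phi_j\rangle$ is centered, because $\E\phi_j$ is a constant function. It is $BL/\sqrt D$-Lipschitz, its second moment is at most $B^2\xi_k$, and its absolute value dominates $|G_{ij}|$. For $\tau=C\log D/D$ with $C$ large, we get $\mathbb P(\max_{i\ne j}G_{ij}^2>\tau)\le1/(ND)$. Conditional independence and $e^t\le1+2t$ on $[0,1]$ give
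\[
\E\exp\sum_{j\ne i}\min(G_{ij}^2/\tau,1)\le\exp(2NB^2\xi_k/\tau).
\]
Summing over $i$ and using Jensen's inequality, we obtain
\[
\delta_D:=\E\max_i\sum_{j\ne i}G_{ij}^2\le\tau\log N+2NB^2\xi_k+B^4/D=o(1/\log D).
\]

The matrix $G^\circ$ is four times the average, over $T\subseteq\{1,\dots,N\}$, of the block $G_{T,T^c}$ padded with zeros. Given $(u_j)_{j\notin T}$, the rows of this block are independent, with second moment matrices at most $\xi_kG_{T^c,T^c}$. By \eqref{eq:rudelson},
\[
\tfrac1{16}(\E\|G^\circ\|)^2\le2N\xi_k\,(B^2+\E\|G^\circ\|)+C\log(2N)\,\delta_D .
\]
Hence $\E\|G^\circ\|\to0$.
\end{proof}

The BMD weights level $k$ by $k$, so we must also rule out influence escaping to very high degrees. We use a form of the zero-bias identity \cite{GR}.

\begin{lemma}\label{lem:influence}
We have $\Inf(\phi_i)\le L^2\|f_i\|^2$, and $\max_i\Inf(\phi_i)\le\bar\kappa_2+o(1)$ w.h.p.
\end{lemma}
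\begin{proof}
Let $\Theta(t)=\int_0^t\sigma'(u)^2du$. Consider $X=\sum_j\alpha_jx_j$ and $X_j=X-\alpha_jx_j$. By Cauchy--Schwarz,
\[
(\mathcal D_j\sigma(X))^2=\Big(\frac12\int_{-\alpha_j}^{\alpha_j}\sigma'(X_j+u)\,du\Big)^2\le\alpha_j\,\mathcal D_j\Theta(X).
\]
Since $\E_x\mathcal D_jh=\E_x[x_jh]$, summing over $j$ gives $\Inf(\sigma(X))\le\E[X\Theta(X)]\le L^2\|\alpha\|^2$.

Suppose $\|\alpha\|\to1$ and $\|\alpha\|_\infty\to0$. Then $X\to Z$ in law with bounded fourth moments, so $\E[X\Theta(X)]\to\E[Z\Theta(Z)]=\bar\kappa_2$. This holds along every such sequence $\alpha$. It remains to note that $\max_i|\|f_i\|-1|$ and $\max_i\|f_i\|_\infty$ are $O(\sqrt{\log D/D})$ w.h.p.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Fix $J\ge4\ell+7$. Lemma~\ref{lem:gram} applies to each level $\ell<k\le J$. For the remaining levels let $T=\sum_{k>J}kG^{(k)}$. By Lemmas~\ref{lem:spectrum} and \ref{lem:influence},
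\[
\E T_{12}^2=\sum_{k>J}k^2\xi_k\,\E W_k(\phi_1)\le D\max_{k>J}\xi_k\cdot\E\Inf(\phi_1)=O(D^{1-J/2})=o(N^{-2}).
\]
So the off-diagonal part of $T$ tends to zero in Frobenius norm, in probability. By \eqref{eq:diag} and Lemma~\ref{lem:influence}, w.h.p.\ and uniformly in $i$,
\[
T_{ii}=\Inf(\phi_i)-\sum_{k\le J}kW_k(\phi_i)\le\sum_{k>J}k\mu_k^2+o(1).
\]
Thus w.h.p., for all $w$, the left side of \eqref{eq:uniform} is at most $q(w)\big(2\sum_{k>J}k\mu_k^2+o(1)\big)$. As $J$ is arbitrary, \eqref{eq:uniform} follows.

The numerator and denominator in \eqref{eq:Mgeneral} differ from $\Inf(\hat y)$ and $\Var(\hat y)$ by at most $\epsilon_Dq$. The denominator is at least $v_\ell q$ and the ratio is at most $\ell+\zeta_\ell/v_\ell$. This proves \eqref{eq:Mgeneral}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
(a) For the activation $\sigma(t)-\mu_1t$, the coefficient $\xi_1$ becomes $\sum_{j\ge3}\mu_j^2\pi_{j1}$. This is $O(D^{-2})$, since $\pi_{j1}=\E\bar x^{j+1}\le\E\bar x^4\le3/D^2$ for $j\ge3$. Lemma~\ref{lem:gram} for this activation shows that $\Pi_1\hat y$ differs from $\mu_1N^{-1/2}\sum_iw_if_i\cdot x$ by $o(\sqrt q)$ in norm, uniformly in $w$. Hence $W_1=\kappa_1^2p+o(Q)$. Insert this in \eqref{eq:Mgeneral}, which for $\ell=1$ reads $M=1+\zeta_1q/(W_1+v_1q)+o(1)$.

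(b) The ratio in \eqref{eq:Mgeneral} equals its upper bound $\ell+\zeta_\ell/v_\ell$ when $W_1=\dots=W_\ell=0$. These are $\sum_{k=1}^\ell\binom Dk<N$ linear conditions on $w$, so they have a nonzero solution.
\end{proof}

\section{Computation of the spectrum of the trained model}

\subsection{A resolvent lemma}

We will apply one lemma twice, to the features and to the samples. Its proof combines the leave-one-out method \cite{BZ} with a small-ball argument \cite{KM}. Much finer estimates are known under stronger concentration hypotheses \cite{FMPW,MaM}. The version below allows any dimension and unbounded covariance eigenvalues.

\begin{lemma}\label{lem:resolvent}
For each $n$, let $z,z_1,\dots,z_n$ be i.i.d.\ vectors in a finite-dimensional Euclidean space. Put $\Sigma=\E zz^\top$ and $\hat\Sigma=n^{-1}\sum_iz_iz_i^\top$. Let $\Lambda$ be deterministic and symmetric, and put $H=\Sigma+\Lambda$. Assume:
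\begin{itemize}
\item[(H1)] $\Lambda\succeq cI$ and $\tr\Sigma\le Cn$.
\item[(H2)] $\sup_{\|A\|\le1}\Var\|Az\|=o(n)$.
\item[(H3)] For each $\delta>0$ there is $C_\delta$ with the following property for all large $n$. Every $u^\top z$ with $u^\top Hu\le1$ is the sum of a variable with fourth moment at most $C_\delta$ and a variable with second moment at most $\delta$.
\end{itemize}
The function $\varphi(t)=t+n^{-1}\tr\,t\Sigma(t\Sigma+\Lambda)^{-1}$ has slope at least $1$. Let $m\in(0,1]$ solve $\varphi(m)=1$, and put $R=(\hat\Sigma+\Lambda)^{-1}$ and $\bar R=(m\Sigma+\Lambda)^{-1}$. Then the following hold, with limits in probability.
\begin{itemize}
\item[(a)] $\hat\Sigma+\Lambda\succeq c'H$ w.h.p., for some constant $c'>0$.
\item[(b)] $\tr U(R-\bar R)\to0$ for deterministic $U\succeq0$ of bounded trace.
\item[(c)] $n^{-1}\tr B(R\hat\Sigma-m\bar R\Sigma)\to0$ for deterministic $B\succeq0$ of bounded norm that commutes with $\Sigma$.
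\end{itemize}
\end{lemma}
\begin{proof}
For $X=\|Az\|$ we have $\E|X^2-\E X^2|\le C(\Var X\cdot\E X^2)^{1/2}$. Any quadratic form is a difference of two nonnegative ones, so (H1) and (H2) give
\begin{equation}\label{eq:quad}
\sup_{\|A\|\le1}\E|z^\top Az-\tr A\Sigma|=o(n).
\end{equation}
By (H3), $\E[(u^\top z)^2;|u^\top z|>\tau]\le2\delta+2\sqrt{C_\delta}/\tau$ for $u^\top Hu\le1$ and large $n$. We refer to this as uniform integrability.

Let $R_i$ be $R$ with the $i$-th term of $\hat\Sigma$ removed, and let $m_i=(1+z_i^\top R_iz_i/n)^{-1}$. Then
\begin{equation}\label{eq:SM}
Rz_i=m_iR_iz_i,\qquad R_i-R=n^{-1}m_iR_iz_iz_i^\top R_i .
\end{equation}
For (a) and (b), change coordinates so that $H=I$. Since originally $H\succeq cI$, this preserves \eqref{eq:quad} and the bound on $\tr U$. In the new coordinates $\|\Sigma\|\le1$ and $\tr\Sigma\le\tr\Sigma\Lambda^{-1}\le Cn$. In particular $1/m=1+n^{-1}\tr\Sigma\bar R\le1+C$.

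\emph{Proof of (a).} For $\delta\le1/2$, let $T$ be the set of unit vectors with $u^\top\Lambda u\le\delta$. On $T$ we have $u^\top\Sigma u\ge1/2$. By uniform integrability there is $\tau$, independent of $\delta$, such that $\E\min((u^\top z)^2,\tau^2)\ge1/4$ on $T$. Consider the supremum over $T$ of the absolute difference between this mean and its empirical version. By symmetrization and contraction, with random signs $\epsilon_i$, its expectation is at most
\[
8\tau\,\E\sup_{u\in T}\Big|\frac1n\sum_i\epsilon_iu^\top z_i\Big|\le8\tau\sqrt{\delta\,n^{-1}\tr\Sigma\Lambda^{-1}}.
\]
Choose $\delta$ so that this is at most $1/16$. By bounded differences, the supremum is at most $1/8$ w.h.p. Then $u^\top\hat\Sigma u\ge1/8$ on $T$, and (a) holds with $c'=\min(\delta,1/8)$.

\emph{Proof of (b).} Fix $\epsilon>0$. A superscript $\epsilon$ means that $\Lambda$ is replaced by $\Lambda+\epsilon I$, so that all resolvents have norm at most $1/\epsilon$. Put
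\[
\tilde m=(1+n^{-1}\E\tr\Sigma R_1^\epsilon)^{-1}\ge(1+C)^{-1},\qquad\tilde R=(\tilde m\Sigma+\Lambda+\epsilon I)^{-1}.
\]
Removing one vector changes $\tr\Sigma R_1^\epsilon$ by at most $1/\epsilon$. The Efron--Stein inequality and \eqref{eq:quad} therefore give $\E|m_1^\epsilon-\tilde m|\to0$. For a unit vector $u$, the identity $\tilde R-R^\epsilon=R^\epsilon(\hat\Sigma-\tilde m\Sigma)\tilde R$ and \eqref{eq:SM} give
\[
\E\,u^\top(\tilde R-R^\epsilon)u=\E\big[(m_1^\epsilon-\tilde m)(u^\top R_1^\epsilon z_1)(z_1^\top\tilde Ru)\big]+\tilde m\,\E\,u^\top(R_1^\epsilon-R^\epsilon)\Sigma\tilde Ru .
\]
The first term tends to zero by uniform integrability, because $R_1^\epsilon$ is independent of $z_1$. The second is $O(1/n)$ by \eqref{eq:SM}.

Next, with $\E_i$ denoting expectation given $z_1,\dots,z_i$,
\[
u^\top(R^\epsilon-\E R^\epsilon)u=-\frac1n\sum_i(\E_i-\E_{i-1})X_i,\qquad X_i=m_i^\epsilon(u^\top R_i^\epsilon z_i)^2 .
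\]
Split each $X_i$ at a level $\tau$. The $L^1$ norm of the right side is then at most $\tau/\sqrt n+2\E[X_1;X_1>\tau]$, so it tends to zero by uniform integrability. All these bounds are uniform in $u$. Diagonalizing $U$, we get $\E|\tr U(R^\epsilon-\tilde R)|\to0$.

The choice $U=\Sigma/n$ gives $\varphi^\epsilon(\tilde m)=1+o(1)$. Since $m\Sigma+\Lambda\succeq mI$, we also have $|\varphi^\epsilon(m)-1|\le C\epsilon$, with $C$ independent of $\epsilon$. The slope bound gives $|\tilde m-m|\le C\epsilon+o(1)$, and hence $\|\tilde R-\bar R\|\le C\epsilon+o(1)$. By (a), $\|R-R^\epsilon\|\le C\epsilon$ w.h.p. Letting $\epsilon\to0$ proves (b).

\emph{Proof of (c).} Return to the original coordinates, where all resolvents have bounded norm. By \eqref{eq:SM}, $\sum_im_i(R_i-R)=R\hat\Sigma R\preceq R$. Exchangeability gives $\E[m_1\tr U(R_1-R)]=O(1/n)$. Since $\E m_1^{-1}=O(1)$, part (b) also holds with $R_1$ in place of $R$.

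Apply this with $U=\Sigma/n$ and with $U=\Sigma B/n$, and use \eqref{eq:quad}. The traces are bounded, so we obtain $m_1-m\to0$ and $n^{-1}(z_1^\top BR_1z_1-\tr B\bar R\Sigma)\to0$ in $L^1$. Now (c) follows from exchangeability and the identity $n^{-1}\tr BR\hat\Sigma=n^{-2}\sum_im_iz_i^\top BR_iz_i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:trained}}

We use the standard device of adding the quantity of interest to the objective and differentiating the minimum (see e.g.\ \cite{HL}). Write $a=w/\sqrt N$, $\Phi a=\sum_ia_i\phi_i$ and $\rho=\lambda N/P$. Let exactly one of the numbers $\eta,\eta_0,\eta_1,\dots$ be $1$, and let the others be $0$. For $0\le s\le1$ define
\begin{gather*}
\cQ(h)=\eta\,\E_{x,y}(y-h(x))^2+\sum_k\eta_kW_k(h),\\
\cL(s)=\min_a\Big\{\frac1P\sum_\mu\big(y^\mu-\Phi a(x^\mu)\big)^2+\rho\|a\|^2+s\,\cQ(\Phi a)\Big\}.
\end{gather*}

\paragraph{Self-consistent equations.}
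For unknowns $m,\nu>0$, put $\omega_k=m+s\eta+s\eta_k$ and $r_k=\nu\omega_k/\lambda$. Consider
\begin{equation}\label{eq:system}
1-m=m\sum_k\frac{d_k(r_k)}{\omega_k},\qquad\gamma(1-\nu)=\sum_kd_k(r_k).
\end{equation}
At $s=0$, equation \eqref{eq:r} gives the solution $m=1-d$, $\nu=1-d/\gamma$, with all $r_k=r$. Let dots denote derivatives in $s$ at this point, and put $X_0=\dot m+\eta$ and $X_1=-m\dot\nu/\nu$. We have
\[
m\,\dot r_k/r=X_0-X_1+\eta_k,\qquad r\theta_k'=\theta_k(1-\theta_k),\qquad rd_k'=d_k(1-\theta_k),\qquad\sum_kd_k(1-\theta_k)=e .
\]
Differentiating \eqref{eq:system} and multiplying by $m$ therefore gives
\begin{equation}\label{eq:linear}
\begin{pmatrix}1-b&-e\\-e&\gamma-b\end{pmatrix}\begin{pmatrix}X_0\\X_1\end{pmatrix}=\begin{pmatrix}\eta+\sum_k\eta_kd_k\theta_k\\ \sum_k\eta_kd_k(1-\theta_k)\end{pmatrix}.
\end{equation}
The matrix is invertible. By the implicit function theorem, \eqref{eq:system} has a smooth positive solution $(m,\nu)$ for small $s$. Along this solution define
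\[
\bar\cL(s)=(m+s\eta)Y-(m+s\eta)^2\sum_k\frac{g_k\theta_k(r_k)}{\omega_k}.
\]
Direct differentiation, followed by \eqref{eq:EF}, \eqref{eq:linear} and the symmetry of their matrix, gives
\begin{equation}\label{eq:derivative}
\bar\cL'(0)=B_0X_0+B_1X_1+\sum_k\eta_kg_k\theta_k^2=\eta\,\cE+\sum_k\eta_k\cW_k .
\end{equation}
We now fix a small $s\ge0$, with its solution $(m,\nu)$, and prove that $\cL(s)\to\bar\cL(s)$ in probability.

\paragraph{Average over the features.}
Let $K=\sum_k\omega_k\Pi_k$ and $\Gamma=\Phi(\Phi^*K\Phi+\rho I)^{-1}\Phi^*$. We claim that, in probability,
\begin{equation}\label{eq:Gamma}
\langle g,\Gamma g\rangle\to\sum_k\frac{g_k\theta_k(r_k)}{\omega_k},\qquad\frac1P\tr\Gamma\to\sum_k\frac{d_k(r_k)}{\omega_k}.
\end{equation}
Apply Lemma~\ref{lem:resolvent} in $\cH$, with $n=N$, $z_i=\sqrt{P/\lambda}\,\phi_i$ and $\Lambda=K^{-1}$. By Lemma~\ref{lem:spectrum}, $\Sigma=(P/\lambda)\sum_k\xi_k\Pi_k$ has trace $P\kappa_2/\lambda$, so (H1) holds. Gaussian concentration gives $\Var\|Az\|\le PL^2/(\lambda D)$, which is (H2).

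For (H3), let $\langle u,Hu\rangle\le1$, so that $\|u\|=O(1)$. Split the expansion of $\langle u,z\rangle$ in Lemma~\ref{lem:spectrum} at $J=2\ell+2$. The terms with $j<J$ form a polynomial with second moment at most $1$, and hence with fourth moment at most $9^J$. The rest has second moment $O(PD^{-\ell-1})=o(1)$.

Put $\vartheta_k=r_kP\xi_k/(1+r_kP\xi_k)$. By (A1) and Lemma~\ref{lem:spectrum},
\[
\sup_k|\vartheta_k-\theta_k(r_k)|\to0,\qquad\sum_k\Big|\frac1P\binom Dk\vartheta_k-d_k(r_k)\Big|\to0 .
\]
Thus $\varphi(\nu)=\nu+N^{-1}\sum_k\binom Dk\vartheta_k\to1$ by \eqref{eq:system}, and the solution of $\varphi=1$ tends to $\nu$. Replacing $\nu$ by this solution in $\vartheta_k$ does not affect the two limits, and gives $\bar R=\sum_k\omega_k(1-\vartheta_k)\Pi_k$. Since $\hat\Sigma=\Phi\Phi^*/\rho$, the Woodbury identity reads
\[
\Gamma=K^{-1}-K^{-1}RK^{-1}=K^{-1}R\hat\Sigma .
\]
Part (b) with $U=(K^{-1}g)(K^{-1}g)^\top$ and part (c) with $B=K^{-1}$ now prove \eqref{eq:Gamma}.

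\paragraph{Average over the samples.}
W.h.p., $F$ satisfies \eqref{eq:uniform} with $\ell+1$ in place of $\ell$, together with
\[
\max_i\|f_i\|\le2,\qquad\|F\|^2\le CN,\qquad\sum_{i,j}f_{ij}^4\le N/\sqrt D .
\]
Here $f_{ij}$ is the $j$-th coordinate of $f_i$, and we used $D=O(N)$. Condition on any sequence of such matrices. We apply Lemma~\ref{lem:resolvent} with $n=P$ and $z=(y,\phi_1(x),\dots,\phi_N(x))$. For $u=(a_0,-a)$, define $\Lambda$ by
\[
u^\top\Lambda u=a_0^2+\rho\|a\|^2+s\eta\,\E_{x,y}(a_0y-\Phi a(x))^2+s\sum_k\eta_kW_k(\Phi a).
\]
Condition (H1) is clear.

For (H3), let $u^\top Hu\le1$ and $h=\Phi a$. Then $|a_0|$, $\|a\|$ and $\|h\|$ are bounded, and \eqref{eq:uniform} gives $\Inf(h)\le(\ell+1)\|h\|^2+C\|a\|^2\le C$. So the part of $h$ of degree above $J$ has squared norm at most $C/J$. By hypercontractivity and (A2), the rest of $u^\top z=a_0y-h(x)$ has fourth moment at most $C_J$.

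For (H2), let $\sigma_\delta(t)$ be the average of $\sigma$ over $[t-\delta,t+\delta]$. Then $|\sigma_\delta-\sigma|\le L\delta$, $|\sigma_\delta'|\le L$, and $\sigma_\delta'$ is $L/\delta$-Lipschitz. Put $z_\delta(x)=(0,(\sigma_\delta(f_i\cdot x))_i)$ and $\Psi(x)=\|Az_\delta(x)\|$. Let $x^{(j)}$ be $x$ with coordinate $j$ flipped. By convexity of the norm there is a vector $u=u(x)$, with $\|u\|\le1$, such that for all $j$
\[
\Psi(x)-\Psi(x^{(j)})\le u^\top\big(z_\delta(x)-z_\delta(x^{(j)})\big)\le2x_j\sum_iu_i\sigma_\delta'(f_i\cdot x)f_{ij}+\frac{2L}\delta\Big(\sum_if_{ij}^4\Big)^{1/2}.
\]
Consequently
\[
\Var\Psi\le\Inf(\Psi)=\frac12\sum_j\E_x\big(\Psi(x)-\Psi(x^{(j)})\big)_+^2\le4L^2\Big(\frac{\|F\|^2}D+\frac1{\delta^2}\sum_{i,j}f_{ij}^4\Big)=o(N).
\]
So $\Var\|Az\|\le2\Var\Psi+2\E y^2+2L^2\delta^2N$, and (H2) follows because $\delta$ is arbitrary.

Let $m_F$ solve $\varphi(m_F)=1$ in this application of the lemma. Define
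\[
\mathcal M(t)=\min_a\big\{t\,\E_{x,y}(y-\Phi a(x))^2+\rho\|a\|^2+s\cQ(\Phi a)\big\},
\]
which is bounded for $0<t\le1$. A positive definite matrix $A$ satisfies $1/(A^{-1})_{00}=\min_{u_0=1}u^\top Au$. Hence $1/R_{00}=1+\cL(s)$ and $1/\bar R_{00}=1+\mathcal M(m_F)$. Part (b) gives $\cL(s)-\mathcal M(m_F)\to0$ in probability. The sequence of matrices was arbitrary, so this also holds without conditioning.

It remains to identify $m_F$. The block of $m\Sigma+\Lambda$ indexed by $1,\dots,N$ is $\Phi^*K\Phi+\rho I$. By block inversion, $(m\Sigma+\Lambda)^{-1}$ is the inverse of this block, padded with zeros, plus a rank-one matrix $E$ with $0\preceq E\preceq(m\Sigma+\Lambda)^{-1}$. Thus $0\le m\tr\Sigma E\le1$. By \eqref{eq:Gamma} and \eqref{eq:system},
\[
\varphi(m)=m+\frac mP\tr\Gamma+O(1/P)\to1 .
\]
So $m_F\to m$. The function $\mathcal M(t)$ is nondecreasing and $\mathcal M(t)/t$ is nonincreasing, so $\mathcal M(m_F)-\mathcal M(m)\to0$. Finally, by \eqref{eq:Gamma},
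\[
\mathcal M(m)=(m+s\eta)\E y^2-(m+s\eta)^2\langle g,\Gamma g\rangle\to\bar\cL(s).
\]

\paragraph{Observables.}
Let $h_\star=\hat y(w_\star;\cdot)$. Apply Lemma~\ref{lem:resolvent}(a) to the samples with $s=0$. It shows that w.h.p.\ the unperturbed objective at any $a$ exceeds $\cL(0)$ by at least $c'\|\Phi a-h_\star\|^2$. Also $\sqrt{\cQ}$ is $1$-Lipschitz on $\cH$, so $\cQ(h)\ge\cQ(h_\star)-2\sqrt{\cQ(h_\star)}\,\|h-h_\star\|$. Together these give
\[
(1-s/c')\,\cQ(h_\star)\le\frac{\cL(s)-\cL(0)}s\le\cQ(h_\star).
\]
Let $D\to\infty$ and then $s\to0$. By \eqref{eq:derivative}, the test error tends to $\cE$ and $W_k(w_\star)\to\cW_k$ for each fixed $k$.

Now use \eqref{eq:uniform} with $\ell+1$ in place of $\ell$. Taking any $k>\ell+1$ with $\mu_k\ne0$ gives $q(w_\star)\to r\cF$. For $J>\ell$, it also gives
\[
\sum_{k>J}kW_k(w_\star)\le q(w_\star)\Big(\sum_{k>J}k\mu_k^2+\epsilon_D\Big).
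\]
Letting $J\to\infty$ proves the weighted convergence. The BMD converges because $\sum_{k\ge1}\cW_k\ge rv_\ell\cF>0$. \qed

\section{The two peaks of the BMD}

Assume (A3). If $\mu_k=0$, then $\xi_k=0$ by Lemma~\ref{lem:spectrum}, so $t_k=0$. Otherwise $t_k=\mu_k^2\lim P/\binom Dk$. Hence $\theta_k\in\{0,1\}$ for $k<\ell$, and also for $k=\ell$ when $\beta=0$. Writing $\theta=\theta_\ell$, we have
\[
B_1=g_\ell\theta(1-\theta),\qquad e=\beta\theta(1-\theta)+rv_\ell .
\]
Adding the two rows of \eqref{eq:EF} gives
\begin{equation}\label{eq:sum}
(1-d)\,\cE+(\gamma-d)\,\cF=B_0+B_1 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:peak}}

As $\lambda\to0$, equation \eqref{eq:r} gives $d\to\min(1,\gamma)$. The determinant in \eqref{eq:EF} then tends to $e|\gamma-1|$, with $e>0$. So for $\gamma\ne1$ all quantities extend continuously to $\lambda=0$, and we include that case below.

(a) Write \eqref{eq:Wk} as
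\[
\cW_k=d_k\cF+V_k,\qquad V_k=g_k\theta_k^2+d_k\theta_k(\cE-\cF).
\]
We have $V_k=0$ for $k>\ell$ and $V_k=g_k\theta_k^2$ for $k<\ell$. Since $\gamma-b\ge e$, the second row of \eqref{eq:EF} gives $\cE-\cF\ge-B_1/e$. Therefore
\[
V_\ell\ge g_\ell\theta^2\Big(1-\frac{\beta\theta(1-\theta)}e\Big)=g_\ell\theta^2\,\frac{rv_\ell}e .
\]
All the $V_k$ are thus nonnegative, and $V=\sum_{k=1}^\ell V_k$ is positive by (A3). We obtain
\begin{equation}\label{eq:mixture}
M=\frac{V\,M_-+d\cF\,M_+}{V+d\cF},\qquad M_-=\frac1V\sum_{k=1}^\ell kV_k\le\ell,\qquad M_+=\frac1d\sum_kkd_k=\ell+\zeta_\ell\frac r{d(r)} .
\end{equation}
The function $r/d(r)$ is nondecreasing, and $r\le r_\star$ because $d\le1$. Hence $M<M_+\le M_\star$.

(b) Let $\gamma=1$ and $\lambda\to0$, so that $r\to r_\star$. By \eqref{eq:sum}, $\cE+\cF\ge\Delta/(1-d)\to\infty$. Subtracting the rows of \eqref{eq:EF} gives $(1-b+e)(\cE-\cF)=B_0-B_1$. Since $1-b+e\ge2rv_\ell$, the difference $\cE-\cF$ stays bounded. So $\cE,\cF\to\infty$ while the $V_k$ stay bounded. Thus $\cW_k/\cF\to d_k(r_\star)$, and $M\to M_\star$ by \eqref{eq:mixture}.

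(c) For $\gamma>1$ and $\lambda=0$ we have $r=r_\star$ and $1-b=e$. The first row of \eqref{eq:EF} gives $\cE-\cF=B_0/e$. Hence $V$ and $M_-$ do not depend on $\gamma$, and $M_+=M_\star$. By \eqref{eq:sum}, $\cF=(B_0+B_1)/(\gamma-1)$. So \eqref{eq:mixture} becomes
\[
M(\gamma,0^+)=M_-+\frac{M_\star-M_-}{1+(\gamma-1)V/(B_0+B_1)} .
\]

(d) If $\beta=0$, then $b=B_1=0$ and $e=d=rv_\ell$. The quantities $B_0$, $V$, $M_-$ and $M_+=M_\star$ do not depend on $\gamma$. Equation \eqref{eq:EF} gives $d\cF=\cE-B_0$ and $\cE=B_0/(1-d^2/\gamma)$. By \eqref{eq:mixture}, both $M$ and $\cE$ are strictly increasing functions of $d^2/\gamma$.

Put $\bar\lambda=\lambda/v_\ell$. Equation \eqref{eq:r} reads $d/\gamma=1-\bar\lambda d/(1-d)$. So $\gamma\mapsto d$ is an increasing bijection from $(0,\infty)$ onto $(0,1/(1+\bar\lambda))$, and
\[
\frac{d^2}\gamma=d-\frac{\bar\lambda d^2}{1-d}.
\]
This function of $d$ is strictly concave, with its maximum at $(1-d)^2=\bar\lambda/(1+\bar\lambda)$. The corresponding value of $\gamma$ is $1/(1+\bar\lambda)$. \qed

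\subsection{Proof of Proposition~\ref{prop:second}}

Here (A3) gives $g_\ell\mu_\ell\ne0$, and $t_\ell=\mu_\ell^2/\beta$. Hence $rv_\ell=\beta\varepsilon\theta/(1-\theta)$ and $d/\beta=\theta+\varepsilon\theta/(1-\theta)$. As $\beta\to0$ we have $rv_\ell\le d<\gamma\to0$, so \eqref{eq:r} forces $d/\gamma\to1$. Thus $\theta$ tends to the value in the statement.

It follows that $e\asymp\beta$ and $\gamma-b=e+(\gamma-d)=e(1+o(1))$. By \eqref{eq:sum}, $\cE$ is bounded. The second row of \eqref{eq:EF} then gives $e\cF\to g_\ell\theta(1-\theta)$. Therefore
\[
\sum_{k\ge1}\cW_k=g_\ell\theta^2+b\,\cE+e\cF\to g_\ell\theta,\qquad
\sum_{k\ge1}(k-\ell)\cW_k=\frac{\zeta_\ell}{v_\ell}\cdot\frac{rv_\ell}e\cdot e\cF,\qquad
\frac{rv_\ell}e=\frac\varepsilon{(1-\theta)^2+\varepsilon}.
\]
These give the stated limit. The quantity $t=1-\theta$ decreases from $1$ to $0$ as $\psi$ grows. The function $t/(t^2+\varepsilon)$ increases for $t<\sqrt\varepsilon$ and decreases afterwards. When $\varepsilon<1$, the point $t=\sqrt\varepsilon$ corresponds to $\psi=(1-\sqrt\varepsilon)(1+\sqrt\varepsilon)=1-\varepsilon$, and the function equals $1/(2\sqrt\varepsilon)$ there. When $\varepsilon\ge1$, we have $t<\sqrt\varepsilon$ throughout, so the curve decreases in $\psi$. \qed

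\end{document}
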